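# Optimal Quality Guarantees for Random Projection Partitioning on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract** A fast way to find neighborhoods for density-based clustering is to project the points onto a random line, cut at a random point, and recurse. We show that this procedure has a quality guarantee on every dataset. In any dimension and for every $K$, a partitioning into about $K^{1+\varepsilon}$ sets approximates all but a vanishing fraction of the points within a factor $O(1/\varepsilon)$ of what any $K$ centers achieve. No logarithmic-depth tree of hyperplane cuts has a better trade-off, however its cuts are chosen. On data of intrinsic dimension $d_0\ge3$, about $M$ sets give mean squared error $O(M^{-2/d_0})$. This is the best rate possible for any quantizer, and the constant does not depend on the ambient or the intrinsic dimension. We also obtain a guarantee for the core distances of SOPTICS that needs no growth condition.

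## 1 Introduction

Density-based clustering algorithms such as OPTICS [2] spend most of their time finding neighbors. Schneider and Vlachos [15] replace this search by a geometric version of quicksort. Their algorithm SOPTICS cuts the data with a random hyperplane through a random data point, recurses until the sets are small, and joins each point to a random center of its set. The partitioning uses no length scale and optimizes nothing.

How good are the resulting sets? The analysis in [15] assumes that neighborhoods grow slowly. Bounds on the cell sizes of related random projection trees assume low intrinsic dimension, use more elaborate cuts, and lose at least a constant factor in the exponent of the rate. These results leave open whether the plain procedure competes with an optimal clustering.

We show that it does. Let $X$ be a random data point and $X'$ the center of its set. Our **contributions** are as follows.

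- **Every dataset** (Theorem 7). Let $\rho$ be the distance to an arbitrary set of $K$ centers, unknown to the algorithm. If $\varepsilon\le1$, $K^\varepsilon\ge2$, and the data is cut into about $K^{1+\varepsilon}$ sets, then
$$\Pr\Big[\,|X-X'|>\tfrac C\varepsilon\max(\rho(X),\rho(X'))\Big]\le C\,K^{-\varepsilon/5}\ln^2K .$$
The comparison is local, so dense and sparse regions are each measured at their own scale.
- **A matching lower bound** (Theorem 10). In the worst case, every hyperplane tree with logarithmic average depth and $O(K^{1+\varepsilon})$ leaves loses a factor $\Omega(1/\varepsilon)$. This holds even if the tree is built with knowledge of the centers.
- **The exact rate in the intrinsic dimension** (Theorem 8). For data of diameter $\Delta$ and doubling dimension $d_0\ge3$, about $M$ sets give $\mathbb E|X-X'|^2\le C\Delta^2M^{-2/d_0}$.
- **Core distances** (Theorem 9). On every input, SOPTICS estimates most core distances by values between $D_{minPts}$ and $O(1/\varepsilon)\,D_{N^\varepsilon}$. Here $N$ is the number of points and $D_k$ is the distance to the $k$-th nearest neighbor.

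In these bounds $C$ is an absolute constant. We have not optimized it, and the value given by the proofs is large.

## 2 Background and Related Work

Dasgupta and Freund [7] introduced random projection trees. For doubling dimension $d_0$, their jittered median cut halves the radius of a cell within $O(d_0\log d_0)$ levels. Dhesi and Kar [11] showed that $O(d_0\log s\cdot\log(sd_0))$ levels reduce all radii by a factor $s$, and asked for logarithmic dependence on $s$. Vempala [16] proved that randomly oriented k-d trees also adapt to intrinsic dimension. The regression tree of Kpotufe and Dasgupta [12] behaves as if the dimension were $O(d_0\log d_0)$. Under a covariance notion of dimension, other rules shrink the average squared diameter by a factor $1-\Omega(1/d_0)$ per level [8, 17].

Theorem 8 achieves a reduction by $s$ with $(Cs)^{d_0}$ leaves, which is the exact exponent. Unlike the radius bounds of [7, 11], it concerns most cells and the average error, rather than every cell. We know of no earlier comparison of a random projection tree with optimal centers on arbitrary data.

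For density-based clustering, [15] states bounds on core distances under a growth condition. Roughly, enlarging a neighborhood by a factor $t$ may multiply its cardinality by at most $2^{t^{1/3}}$. Xu and Pham [18] analyze another random projection method, also under conditions on the data. Theorem 9 has no such condition. In exchange, it has slack in both distance and rank, and it excludes a small fraction of the points.

Without the restriction to shallow trees, $O(K)$ centers found by adaptive sampling give a constant approximation to $K$-means [1]. Explainable clustering studies axis-parallel trees that are fitted to given centers [9, 13]. Our lower bound uses random centers, as does the one in [9], but allows hyperplanes in any direction.

Three ideas in our upper bounds come from earlier work. Following a pair of small balls through the tree is due to Dasgupta and Freund [7]. Measuring the risk of a cut by an average of inverse distances is due to Dasgupta and Sinha [10]. Panigrahy [14] showed, for hashing at a fixed scale, that a ball of relative radius $1/c$ is effectively spread over only $N^{O(1/c)}$ buckets.

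## 3 Our Approach

In high dimension, a random hyperplane cuts almost every cluster. We therefore allow clusters to be cut and measure how fragmented they become. If a cluster is divided into pieces of sizes $a_1,a_2,\dots$, its fragmentation is $\sum_i a_i^\gamma$ for a fixed $\gamma<1$. A cut through a point at distance $s$ times the cluster radius increases this sum by an expected factor of only $1+O(1/s)$, in any dimension.

We use this fact twice. First, a cluster stays in few pieces until some cut passes through a point near it. Second, no point is near both of two distant clusters, so the cells that contain both of them multiply slowly. Section 4 proves these estimates. Sections 5 and 6 apply them to neighborhoods and densities, and Section 7 gives the lower bound.

### 3.1 Preliminaries

The input is a set $\mathcal P$ of $N$ distinct points in $\mathbb R^d$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

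| Symbol | Meaning |
|---|---|
| $m$ | the parameter $minSize$, a real number with $1\le m<N$ |
| $M$ | $N/m$ |
| $B(o,r)$ | closed ball of radius $r$ around $o$ |
| $D_k(x)$ | distance from $x$ to its $k$-th nearest neighbor in $\mathcal P\setminus\{x\}$ |
| $X$, $X'$ | a uniform point of $\mathcal P$, and the center of its leaf |

Two known results are needed, both only for the lower bound. The first is a consequence of the Bakry–Ledoux isoperimetric inequality [3, 4].

**Theorem 1** *Let $\nu$ be the standard Gaussian measure conditioned on a convex set of positive measure. If measurable sets $U,U'$ are at distance at least $t>0$, then $1-\nu(U\cup U')\ge c\,t\min(\nu(U),\nu(U'))$.*

The second follows by counting the subsets cut out by halfspaces. See [5] for this bound and for the symmetrization and contraction inequalities that we use with it.

**Theorem 2** *Let $\mathcal C_T$ be the class of intersections of at most $T$ open or closed halfspaces in $\mathbb R^d$. For any points $y_1,\dots,y_n$ and independent uniform signs $\xi_i$,*
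$$\mathbb E\sup_{S\in\mathcal C_T}\Big|\frac1n\sum_i\xi_i1_S(y_i)\Big|\le C\sqrt{dT\ln(2n)/n}.$$

## 4 Pre-process: Data Partitioning

We analyze the procedure of [15], together with its choice of centers.

**Algorithm 1** Partition$(S,m)$, started with $S=\mathcal P$

1. If $|S|\le m$, output $S$ as a *leaf*, choose its *center* uniformly from $S$, and stop.
2. Draw a standard Gaussian vector $g$ and, independently, a uniform *pivot* $z\in S$.
3. Let $S_0=\{x\in S:x\cdot g\le z\cdot g\}$ and $S_1=S\setminus S_0$. Recurse on the nonempty parts.

We call the sets that occur in the recursion *nodes*. In [15], nodes of equal depth share the vector $g$. Our proofs allow this, because they use only that $g$ is independent of the splits above the node.

Given the tree, $(X,X')$ equals each ordered pair from a leaf $L$ with probability $1/(N|L|)$. In particular, $X'$ is also uniform on $\mathcal P$.

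**Theorem 3** *At each split, both parts have at most $3|S|/4$ points with probability at least $1/3$. The expected number of leaves is at most $2M$. The depth $h(x)$ of the leaf of any point $x$ satisfies $\mathbb E\,h(x)^4\le C\ln^4(2M)$.*

These are the familiar properties of quicksort. They imply an expected running time of $O(dN\log(2M))$.

*Proof* Projections are almost surely distinct, so $|S_0|$ is uniform on $\{1,\dots,n\}$, where $n=|S|\ge2$. The interval $[n/4,3n/4]$ contains at least $\lfloor n/2\rfloor\ge n/3$ integers. This gives the first claim.

The expected number $l(n)$ of leaves is $1$ for $n\le m$ and satisfies $(n-1)l(n)=2\sum_{j=1}^{n-1}l(j)$ for $n>m$. The solution for $n>m$ is $l(n)=2n/(\lfloor m\rfloor+1)$.

By the first claim, $h(x)$ is stochastically dominated by a sum of $\lceil\log_{4/3}M\rceil$ geometric variables of mean $3$. This gives the moment bound. □

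The next theorem says that a distant pivot removes little from a ball.

**Theorem 4** *Let $A\subseteq B(o,r)$ be finite and nonempty, let $z\ne o$, and let $0<\gamma\le1$. Let $p$ be the fraction of $A$ that the hyperplane through $z$ with Gaussian normal $g$ separates from $o$. Then*
$$\mathbb E\,p^\gamma\le\frac{2r}{\sqrt\gamma\,|z-o|}.$$

*Proof* Put $\ell=|z-o|$. The cases $r=0$ and $\ell<2r$ are trivial. Otherwise write $g=\xi\,(z-o)/\ell+g_\perp$, where $\xi$ is standard normal and independent of the orthogonal part $g_\perp$.

If $x\in A$ is separated from $o$, then $|(x-o)\cdot g|\ge\ell|\xi|$. Hence $|(x-o)\cdot g_\perp|\ge(\ell-r)|\xi|\ge\ell|\xi|/2$. Given $\xi$, this has probability at most $\exp(-\ell^2\xi^2/(8r^2))$. Jensen's inequality, applied conditionally on $\xi$, gives
$$\mathbb E\,p^\gamma\le\mathbb E\exp\Big(-\frac{\gamma\ell^2\xi^2}{8r^2}\Big)=\Big(1+\frac{\gamma\ell^2}{4r^2}\Big)^{-1/2}\le\frac{2r}{\sqrt\gamma\,\ell}.\qquad\square$$

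We now accumulate such losses over the tree. For a non-increasing function $\psi:(0,\infty)\to[0,1/6]$, define
$$F_\psi(n)=\exp\Big(24\int_{m/2}^n\psi(t)\,\frac{dt}t\Big)\quad\text{for } n\ge m/2,$$
and $F_\psi(n)=1$ for smaller $n$. For constant $\psi$ and $n\ge m/2$, this equals $(2n/m)^{24\psi}$.

**Theorem 5** *Let each node $S$ have a weight $W(S)\ge0$ determined by the splits above it, and give empty parts weight zero. Suppose that every split satisfies $W(S_0)+W(S_1)\le(1+Z_S)W(S)$, where $Z_S\ge0$ has expectation at most $\psi(|S|)$ given the splits above $S$. Then*
$$\mathbb E\sum_{\text{leaves }L}W(L)\le W(\mathcal P)\,F_\psi(N).$$

*Proof* Write $F=F_\psi$, and consider a node with $n>m$ points. Since $\psi$ is non-increasing and $\ln(4/3)\ge1/4$,
$$F(3n/4)\le F(n)e^{-6\psi(n)}\le F(n)(1-3\psi(n)).$$
Let $n'$ be the size of the larger part. Theorem 3 gives $\mathbb E F(n')\le(1-\psi(n))F(n)$. Therefore, given the splits above $S$,
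$$\mathbb E\sum_{i=0,1}W(S_i)F(|S_i|)\le W(S)\big(\mathbb EF(n')+F(n)\,\mathbb EZ_S\big)\le W(S)F(n).$$
Consider the sum of $W(S)F(|S|)$ over the nodes of depth $j$ and the leaves of smaller depth. Its expectation does not increase with $j$. The tree is almost surely finite and $F\ge1$, so Fatou's lemma completes the proof. □

The first application shows that few leaves mix two distant balls. The reason is that every pivot is far from at least one of them.

**Theorem 6** *Let $A\subseteq\mathcal P\cap B(o,r)$ and $A'\subseteq\mathcal P\cap B(o',r)$ with $o\ne o'$, and let $0<\gamma\le1/2$. Suppose that every nonempty $S\subseteq\mathcal P$ satisfies*
$$\frac1{|S|}\sum_{z\in S}\frac{2r}{\sqrt\gamma\,\max(|z-o|,|z-o'|)}\le\psi(|S|).\tag{1}$$
*Put $V=(|A||A'|)^\gamma F_\psi(N)$. In expectation, at most $V$ leaves meet both $A$ and $A'$, and at most $m^{1-2\gamma}V$ points of $A$ have their center in $A'$.*

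*Proof* Let $W(S)=(|A\cap S||A'\cap S|)^\gamma$, and suppose $W(S)>0$. Given the pivot, take the ball whose midpoint is farther from it. Let $p$ be the fraction in Theorem 4 for the corresponding set, $A\cap S$ or $A'\cap S$. The other factor of $W$ cannot increase, so
$$W(S_0)+W(S_1)\le\big((1-p)^\gamma+p^\gamma\big)W(S)\le(1+p^\gamma)W(S).$$
By (1) and Theorems 4 and 5, $\mathbb E\sum_LW(L)\le V$.

A leaf that meets both sets has weight at least $1$. Now let a leaf $L$ contain $a$ points of $A$ and $a'$ points of $A'$. The expected number of its points in $A$ whose center is in $A'$ is $aa'/|L|\le\sqrt{aa'}\le m^{1-2\gamma}(aa')^\gamma$. □

## 5 Neighborhood

### 5.1 Arbitrary data

This is our main result.

**Theorem 7** *Let $1\le K\le M/2$. Let $O\subset\mathbb R^d$ be any nonempty set of at most $K$ points, and put $\rho(x)=\min_{o\in O}|x-o|$. Then*
$$\Pr\Big[\,|X-X'|>C\,\frac{\ln M}{\ln(M/K)}\,\max(\rho(X),\rho(X'))\Big]\le C\,\ln^2M\cdot(K/M)^{1/5}.$$

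Applying Theorem 6 to all pairs from $O$ would cost a factor $K^2$. We avoid this by working in two stages. In the upper part of the tree, most points see a pivot close to them. After that, each node is mostly described by the $O(\log M)$ pivots above it, and only pairs of these pivots have to be separated.

*Proof* Put
$$\lambda=M/K,\qquad m_1=m\sqrt\lambda,\qquad s=1440\,\frac{\ln(2M)}{\ln\lambda}.$$
Then $m<m_1<N$ and $s\ge1440$. Call a node a *block* if it is the first node on its path with at most $m_1$ points. The blocks are the leaves of Partition$(\mathcal P,m_1)$.

*Stage 1.* Let $o(x)$ be a nearest point of $O$ to $x$, and let $A_o=\{x:o(x)=o\}$. A pivot $z$ *serves* $x$ if $|z-o(x)|\le s\rho(x)$. Call $x$ *served* if the pivot of some node strictly above its block serves it.

Fix $o\in O$. Let $W(S)$ be the square root of the number of points of $A_o\cap S$ that no pivot strictly above $S$ serves. Once the pivot $z$ of $S$ is drawn, those among them that $z$ also fails to serve lie in $B(o,|z-o|/s)$. This set does not depend on $g$, and it is empty if $z=o$.

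By Theorem 4 with $\gamma=1/2$, the hypothesis of Theorem 5 holds with $Z_S=\sqrt p$ and $\psi=3/s$. (Take $Z_S=0$ if the set is empty.) Using $m_1$ in place of $m$, we get
$$\mathbb E\sum_{\text{blocks }S}W(S)\le\sqrt{|A_o|}\,(2M)^{72/s}=\sqrt{|A_o|}\,\lambda^{1/20}.$$
A block contains $W(S)^2\le\sqrt{m_1}\,W(S)$ unserved points of $A_o$. Also, $\sum_o\sqrt{|A_o|}\le\sqrt{KN}$. Hence
$$\Pr[X\text{ is unserved}]\le\sqrt{m_1K/N}\;\lambda^{1/20}=\lambda^{-1/5}.\tag{2}$$
The same bound holds for $X'$.

*Stage 2.* Condition on the splits above a block $S$, and let $h(S)\ge1$ be its depth. For $x\in S$, let $\rho'(x)$ be the distance to the nearest pivot strictly above $S$. Call a pair $x,x'\in S$ *long* if
$$|x-x'|>1200\max(\rho'(x),\rho'(x')).$$
The nearest pivots $u,u'$ of a long pair satisfy $|u-u'|>1198\max(\rho'(x),\rho'(x'))$. Thus $u\ne u'$, and for $r=|u-u'|/1198$ we have $x\in B(u,r)$ and $x'\in B(u',r)$.

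Suppose $|S|>m$. Apply Theorem 6 to the dataset $S$ and these two balls, with $\gamma=1/9$. Every point is at distance at least $599r$ from $u$ or from $u'$, so (1) holds with $\psi=1/96$. The expected number of points in the first ball whose center is in the second is at most
$$m^{7/9}|S|^{2/9}(2|S|/m)^{1/4}\le\sqrt{2m|S|}.$$
There are at most $h(S)^2$ choices of $(u,u')$. So, in expectation, at most $h(S)^2\sqrt{2m|S|}$ points of $S$ form a long pair with their center. This bound is trivially valid for $|S|\le m$ as well.

We sum over the blocks and use the Cauchy–Schwarz inequality and Theorem 3:
$$\Pr[(X,X')\text{ is long}]\le\frac{\sqrt{2m}}N\Big(\mathbb E\sum_S|S|\,h(S)^4\Big)^{1/2}\Big(\frac{2N}{m_1}\Big)^{1/2}\le C\ln^2(2M)\,\lambda^{-1/4}.\tag{3}$$

A served point has $\rho'(x)\le(s+1)\rho(x)$. If $X$ and $X'$ are both served and the pair is not long, then $|X-X'|\le1200(s+1)\max(\rho(X),\rho(X'))$. Since $M\ge2$, the theorem follows from (2) and (3). □

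Take for $O$ an optimal $K$-means solution. Since $\mathbb E\max(\rho(X),\rho(X'))^2\le2\,\mathbb E\rho(X)^2$, we obtain the following.

**Corollary 1** *Let $M=K^{1+\varepsilon}$ with $\varepsilon\le1$ and $K^\varepsilon\ge2$. After an expected fraction of at most $CK^{-\varepsilon/5}\ln^2K$ of the points is discarded, the expected sum of squared distances to the leaf centers is at most $C/\varepsilon^2$ times the optimal $K$-means cost of $\mathcal P$.*

### 5.2 Data of low intrinsic dimension

For low-dimensional data, the slack in the exponent disappears.

**Definition 1** Let $\alpha,d_0\ge1$. The set $\mathcal P$ is *$(\alpha,d_0)$-homogeneous* if the following holds for all $x\in\mathcal P$ and $0<r\le R$. Every subset of $\mathcal P\cap B(x,R)$ with pairwise distances greater than $r$ has at most $(\alpha R/r)^{d_0}$ points.

Sets of doubling dimension $d_0$ satisfy this with $\alpha=4$. Subsets of a $d_0$-dimensional affine subspace satisfy it with $\alpha=3$.

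**Theorem 8** *Let $\mathcal P$ be $(\alpha,d_0)$-homogeneous with diameter $\Delta$, and let $0<\theta\le1/2$. There is a constant $C_1$, depending only on $\alpha$ and $\theta$, such that for all $t>0$,*
$$\Pr\big[\,|X-X'|>t\,\Delta M^{-1/d_0}\big]\le(C_1/t)^{(1-\theta)d_0}.$$
*The expected number of leaves of diameter greater than $t\Delta M^{-1/d_0}$ is at most $m^{\theta/2}M\,(C_1/t)^{(1-\theta)d_0}$.*

Homogeneity helps in two ways. At a given scale, a ball has few partners from which it must be separated. Moreover, a large node consists mostly of points far from both balls, so the upper levels of the tree cause almost no fragmentation.

*Proof* Put $\gamma=\theta/4$, $\eta=\theta^{3/2}/3072$ and $b=2d_0$. The constants $C_2,C_3$ below depend only on $\alpha$ and $\theta$. We may assume $t\ge\alpha/\eta$, since otherwise both claims hold for $C_1\ge4\alpha/\eta$ (the second by Theorem 3).

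Fix a scale $\ell=2^jt\Delta M^{-1/d_0}<\Delta$ with an integer $j\ge0$, and let $r=\eta\ell$. Let $O$ be a maximal subset of $\mathcal P$ with pairwise distances greater than $r$. Its size $K$ satisfies
$$K/M\le\big(\alpha/(\eta2^jt)\big)^{d_0}\le1.\tag{4}$$
Partition $\mathcal P$ into sets $A_o\subseteq B(o,r)$, $o\in O$. If $x\in A_o$, $x'\in A_{o'}$ and $\ell<|x-x'|\le2\ell$, then $\ell/2\le|o-o'|\le3\ell$. Call $o'\in O$ a *partner* of $o$ if its distance from $o$ is in this range. Each $o$ has at most $(3\alpha/\eta)^{d_0}$ partners.

Define
$$Q_o=m+\sum_{i\ge0}2^{-ib}\,|\mathcal P\cap B(o,2^i\cdot4\ell)|.$$
Then $|\mathcal P\cap B(o,4v\ell)|\le(2v)^bQ_o$ for all $v\ge1$. Also $|A_o|\le Q_o$, and $|A_{o'}|\le Q_o$ for every partner $o'$. A data point lies in at most $(4\alpha2^i/\eta)^{d_0}$ of the balls with index $i$. Together with $Km\le N$, this gives
$$\sum_oQ_o\le3N(4\alpha/\eta)^{d_0}.\tag{5}$$

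We next verify (1) for $o$ and a partner $o'$. List the points of $\mathcal P$ as $z_1,z_2,\dots$ by increasing distance from $o$, and put $v_i=\max(1,|z_i-o|/(4\ell))$. Then $i\le(2v_i)^bQ_o$, and
$$\max(|z_i-o|,|z_i-o'|)\ge\max(|z_i-o|,\ell/4)\ge v_i\ell/4.$$
Thus the term of $z_i$ in (1) is at most $(8\eta/\sqrt\gamma)\min(1,2(Q_o/i)^{1/b})$. This bound decreases with $i$, and $\sum_{i\le n}i^{-1/b}\le2n^{1-1/b}$. Since $32\eta/\sqrt\gamma=\theta/48$, condition (1) holds with
$$\psi(n)=\frac\theta{48}\min\big(1,(Q_o/n)^{1/b}\big).$$
Integrating from $m/2$ to infinity gives $F_\psi(N)\le(2e^bQ_o/m)^{\theta/2}$.

Now add the quantities $V$ of Theorem 6 over all $o$ and their partners. By concavity and (5), the total is at most
$$C_2^{d_0}m^{\theta/2}\sum_o(Q_o/m)^\theta\le C_3^{d_0}\,m^{\theta/2}M\,(K/M)^{1-\theta}.$$
This bounds the expected number of leaves that contain a pair at distance in $(\ell,2\ell]$. Multiplying by $m^{1-\theta/2}/N$ gives
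$$\Pr\big[\ell<|X-X'|\le2\ell\big]\le C_3^{d_0}(K/M)^{1-\theta}.$$
Insert (4) into both bounds and sum over $j$. The series is geometric with ratio at most $2^{-1/2}$, and both claims follow. □

For $d_0\ge3$ and $\theta=1/6$, the tail exponent is at least $5/2$. Integrating the tail gives a bound with no exceptional points.

**Corollary 2** *If $d_0\ge3$, then $\mathbb E|X-X'|^2\le C_\alpha\Delta^2M^{-2/d_0}$, where $C_\alpha$ depends only on $\alpha$.*

This is optimal up to the constant. For a fine grid in a $d_0$-dimensional ball, a volume comparison shows that any $n$ centers leave mean squared error at least $c\Delta^2n^{-2/d_0}$.

The corollary also applies to regression. Suppose a $1$-Lipschitz function is observed on $\mathcal P$ with independent centered noise of variance at most $\sigma^2$, and is estimated by leaf averages. The expected mean squared error on $\mathcal P$ is at most $\mathbb E|X-X'|^2+2\sigma^2M/N$. Choosing $M=N^{d_0/(d_0+2)}$ gives the classical rate $N^{-2/(d_0+2)}$.

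## 6 Density Estimate

SOPTICS repeats the partitioning independently. In each leaf, the center becomes a neighbor of all other points, and they become neighbors of the center. The estimated core distance $\tilde D_{minPts}(x)$ is the distance to the $minPts$-th nearest of the neighbors collected for $x$.

**Theorem 9** *Let $0<\delta<1$ and $m=2\,minPts/\delta$. Let $k$ be an integer with $2m\le k<N$ and $k/m\ge(C\ln M/\delta)^{10}$. Perform at least $C(minPts+\ln N)/\delta$ partitionings. With probability at least $1-1/N$, all but $10\delta N$ points $x$ satisfy*
$$D_{minPts}(x)\le\tilde D_{minPts}(x)\le C\,\frac{\ln M}{\ln(k/m)}\,D_k(x).$$

For constant $\delta$ and $minPts=O(\log N)$, the expected running time is $O(dN\log^2N)$, matching [15]. The factor is then $O(1/\varepsilon)$ for $k=N^\varepsilon$, and $O(\log N/\log\log N)$ for a suitable polylogarithmic $k$.

*Proof* The left inequality always holds. For the right one, we use the standard construction of a density net [6]. Order the points by increasing $D_k$. Add $x$ to $O$ if $B(x,D_k(x))$ is disjoint from the balls of the points added before it. Then $|O|\le N/k$ and $\rho(x)\le2D_k(x)$ for all $x$.

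Call a pair *bad* if $|x-y|>s\max(D_k(x),D_k(y))$, where $s=C\ln M/\ln(k/m)$. By Theorem 7 with $K=N/k$, the pair $(X,X')$ is bad with probability at most $\delta^2$.

Call $x$ *good* in a partitioning if at least $\delta m=2\,minPts$ other points of its leaf are within distance $sD_k(x)$. A point that is not good is of one of two kinds.

- Fewer than $2\delta m$ points of its leaf precede it in the order. There are at most $2\delta m$ such points per leaf, and hence at most $4\delta N$ in expectation.
- It forms a bad pair with more than $\delta m$ points of its leaf. It then forms a bad pair with its center with probability greater than $\delta$. So there are at most $\delta N$ such points in expectation.

By Markov's inequality, all but $10\delta N$ points are good with probability at least $1/2$. Fix such a point $x$. While it has fewer than $minPts$ neighbors within distance $sD_k(x)$, the next partitioning supplies a new one with probability at least $\frac12\cdot minPts/m=\delta/4$. A Chernoff bound and a union bound over $x$ complete the proof. □

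## 7 Limits of Hyperplane Partitioning

A *hyperplane tree* is any finite binary tree that splits $\mathbb R^d$ recursively by hyperplanes. The hyperplanes may depend on the data and on the centers in any way. As before, $X$ is uniform on $\mathcal P$, and $X'$ is a uniform data point in the leaf of $X$. The *average depth* is the expected depth of this leaf.

**Theorem 10** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, let $K$ be sufficiently large in terms of $\kappa$, let $s\ge1$, and put $\beta=c/(s\ln\kappa)$. There is a finite set $\mathcal P$ in dimension $O(\log K)$, covered by $K$ balls of radius $r$, such that every hyperplane tree with average depth at most $\kappa\ln K$ and*
$$\Pr\big[\,|X-X'|>sr\big]\le\beta$$
*has at least $\frac14K^{1+\beta}$ leaves.*

Thus $O(K^{1+\varepsilon})$ leaves, average depth $O(\log K)$ and a vanishing fraction of exceptions force $s=\Omega(1/\varepsilon)$. By Theorems 3 and 7, Algorithm 1 attains this bound.

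The proof is given in the appendix. It uses $K$ Gaussian clusters around random centers. To the upper levels of any tree, this mixture looks like a single Gaussian. By isoperimetry, each balanced cut there must also divide an $\Omega(1/s)$ share of the clusters. Over $\Omega(\log K)$ levels, this multiplies the number of pieces by $K^{\Omega(1/s)}$.

## 8 Conclusion

Cutting in a random direction through a random data point achieves the best worst-case trade-off between size and accuracy available to shallow hyperplane trees, up to a constant factor. The same rule attains the optimal quantization rate in the intrinsic dimension. It needs no knowledge of the dimension, the scale or the clusters.

Two limitations remain. Theorem 7 must allow exceptional points, since a remote outlier usually shares its leaf with other points. Also, our results concern neighborhoods and core distances. We do not prove that SOPTICS preserves the levels at which clusters merge.

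## 9 Appendix

**Proof of Theorem 10:** Put $\sigma=1/(2s+4)$, $d=\lceil64\ln K\rceil$ and $T=\lceil\kappa K^{1/4}\ln K\rceil$. Let $Y$ and $G$ be independent standard Gaussian vectors in $\mathbb R^d$. For a region $S$, define $\varphi_S(y)=\Pr[y+\sigma G\in S]$.

*Step 1: A continuum of clusters.* We show that if a hyperplane divides a convex region $S$ into $S_0$ and $S_1$, then
$$\mathbb E\min(\varphi_{S_0}(Y),\varphi_{S_1}(Y))\ge c_0\sigma\min(\mathbb E\varphi_{S_0}(Y),\mathbb E\varphi_{S_1}(Y))\tag{6}$$
for an absolute constant $c_0\in(0,1/6]$.

Let $V=Y+\sigma G$. We may assume $\Pr[V\in S]>0$. Let $\nu$ be the law of $V$ given $V\in S$, and put
$$f(v)=\Pr\big[\varphi_{S_0}(Y)\ge\varphi_{S_1}(Y)\mid V=v\big].$$
Given $V=v$, the vector $Y$ is Gaussian with mean $v/(1+\sigma^2)$ and covariance $\frac{\sigma^2}{1+\sigma^2}I$. Two such laws have total variation distance at most $|v-v'|/\sigma$, so $f$ is $(1/\sigma)$-Lipschitz.

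The left side of (6) equals $\Pr[V\in S]\cdot q$, where $q=\int|f-1_{S_0}|\,d\nu$. With $u=\min(\nu(S_0),\nu(S_1))$, we must show $q\ge c_0\sigma u$. This is clear if $q\ge u/6$.

Otherwise, Markov's inequality shows that $\{f\le1/3\}$ and $\{f\ge2/3\}$ both have $\nu$-measure at least $u/2$. These sets are at distance at least $\sigma/3$. Theorem 1, after rescaling by $\sqrt{1+\sigma^2}$, gives $\nu(1/3<f<2/3)\ge c\sigma u$. On this set $|f-1_{S_0}|\ge1/3$, which proves (6).

*Step 2: The dataset.* Draw $y_1,\dots,y_K$ independently from the law of $Y$. Two of them are within distance $\sqrt d$ with probability $\Pr[\chi_d^2\le d/2]\le e^{-d/16}\le K^{-4}$. So all pairwise distances exceed $\sqrt d$ with probability at least $3/4$.

For $S\in\mathcal C_T$, the function $\varphi_S$ is an average of indicators of translates of $S$. The bound of Theorem 2 therefore holds for these functions. By the contraction inequality and the identity $2\min(a,a')=a+a'-|a-a'|$, it also holds, up to a constant, for minima of two of them.

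Now apply symmetrization and Markov's inequality. With probability at least $3/4$, the averages of all these functions over $y_1,\dots,y_K$ are simultaneously within
$$C\sqrt{dT\ln(2K)/K}=K^{-3/8+o(1)}$$
of their expectations. Fix points $y_i$ that have this property and pairwise distances greater than $\sqrt d$.

The vector $G$ lies outside $B(0,2\sqrt d)$ with probability at most $1/K$. Take a sufficiently large sample of $G$ conditioned on this ball. By Theorem 2 and symmetrization, we obtain a finite set $\Gamma\subset B(0,2\sqrt d)$ whose uniform measure is within $2/K$ of the law of $G$ on every member of $\mathcal C_T$.

Let $\mathcal P$ be the union of the *clusters* $y_i+\sigma\Gamma$, and let $r=2\sigma\sqrt d$. Each cluster lies in a ball of radius $r$. Points of different clusters are at distance greater than $\sqrt d-2r=sr$.

Let $\mu_i$ be the uniform measure on cluster $i$, and $\mu$ the uniform measure on $\mathcal P$. For $S\in\mathcal C_T$ we have $|\mu_i(S)-\varphi_S(y_i)|\le2/K$. Hence, for large $K$ and every split in (6) with $S_0,S_1\in\mathcal C_T$,
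$$\frac1K\sum_i\min(\mu_i(S_0),\mu_i(S_1))\ge c_0\sigma\min(\mu(S_0),\mu(S_1))-K^{-1/3}.\tag{7}$$

*Step 3: A shallow tree has many balanced cuts.* Consider a tree as in the theorem, and identify its nodes with their regions. By Step 2, $X$ and $X'$ are in different clusters with probability at most $\beta$. We choose $c$ so small that $\beta\le1/4$.

Call a node *heavy* if $\mu(S)\ge K^{-1/4}$, and let $\mathcal H$ be the set of heavy internal nodes. The sum of $\mu(S)$ over all internal nodes is the average depth, so $|\mathcal H|\le T$. Ancestors of heavy nodes are heavy. Therefore the children of each node in $\mathcal H$ belong to $\mathcal C_T$.

If $X$ is in a heavy leaf, then $X'$ is in the same cluster with probability at most $K^{-3/4}\le1/2$. So the heavy leaves have total mass at most $2\beta\le1/2$. The splits at $\mathcal H$ thus produce a partition in which at least half of the mass lies in parts of mass below $K^{-1/4}$. The entropy of this partition is at least $\frac18\ln K$.

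Let $H_2$ be the binary entropy in nats, and put $u_S=\min(\mu(S_0),\mu(S_1))/\mu(S)$. For $\tau=1/(32\kappa)$, Gibbs' inequality gives $H_2(u)\le u\ln(1/\tau)+2\tau$. By the chain rule for entropy,
$$\tfrac18\ln K\le\sum_{S\in\mathcal H}\mu(S)H_2(u_S)\le\ln(32\kappa)\sum_{S\in\mathcal H}\mu(S)u_S+\tfrac1{16}\ln K.$$
Consequently,
$$\sum_{S\in\mathcal H}\min(\mu(S_0),\mu(S_1))\ge\frac{\ln K}{16\ln(32\kappa)}.\tag{8}$$

*Step 4: Counting the leaves.* Let $J$ be the cluster of $X$, and $L$ its leaf. Apply the chain rule within each cluster, keep only the nodes of $\mathcal H$, and use $H_2(u)\ge\min(u,1-u)$. With (7) and (8), this gives
$$H(L\mid J)\ge\sum_{S\in\mathcal H}\frac1K\sum_i\min(\mu_i(S_0),\mu_i(S_1))\ge\frac{c_0\sigma\ln K}{16\ln(32\kappa)}-TK^{-1/3}.$$
We have $\sigma\ge1/(6s)$, $\ln(32\kappa)\le6\ln\kappa$ and $TK^{-1/3}\to0$. For small $c$ and large $K$, it follows that $H(L\mid J)\ge2\beta\ln K-\ln2$.

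The cluster of $X'$ is a randomized estimate of $J$ from $L$ with error probability at most $\beta$. Fano's inequality gives $H(J\mid L)\le\ln2+\beta\ln K$. Therefore
$$H(L)=H(J)-H(J\mid L)+H(L\mid J)\ge(1+\beta)\ln K-\ln4.$$
The tree has at least $e^{H(L)}\ge\frac14K^{1+\beta}$ leaves. □
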